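# The Minimax Dynamic Regret of Online Convex Optimization with Squared $\ell_p$ Switching Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization with switching cost $\frac\gamma2\|x_t-x_{t-1}\|_p^2$. For this problem, Liu, Li and Fang stated the dynamic regret bound $O(\min\{V_f,\sqrt{T+TP_T}\})$, where $V_f$ is the variation of the losses and $P_T$ is the path-length of the comparator. We determine the minimax regret jointly in $T$, $V_f$, $P_T$, the dimension $d$ and the weight $\gamma$. Our upper and lower bounds match within an absolute constant for all $p\in[2,\infty]$, within a constant depending on $p$ for $p\in(1,2)$, and within $O(\log 2d)$ for $p=1$. The result shows that the earlier bound needs a correction, and it improves the corrected bound by polynomial factors. For every fixed $\gamma>0$, the same rate is attained without knowing $V_f$ or $P_T$.**

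## I. Introduction

In online convex optimization with switching costs (SOCO), an agent picks $x_t\in\chi\subset\mathbb R^d$ at round $t$ and then observes a convex loss $f_t$. It pays this loss and a charge for changing its decision. We measure performance by the universal dynamic regret

$$\mathrm{Regret}(u_{1:T})=\sum_{t=1}^T\Big(f_t(x_t)+\tfrac\gamma2\|x_t-x_{t-1}\|^2\Big)-\sum_{t=1}^T\Big(f_t(u_t)+\tfrac\gamma2\|u_t-u_{t-1}\|^2\Big),$$

where $\|\cdot\|$ is the $\ell_p$ norm and $\gamma\ge0$. Two regularities describe an instance.

- Path-length: $P_T=\sum_{t=1}^T\|u_t-u_{t-1}\|$.
- Function-variation: $V_f=\sum_{t=2}^T|f_t-f_{t-1}|_\infty$, where $|f|_\infty=\max_\chi|f|$.

Liu, Li and Fang [1] also count $|f_1|_\infty$ in $V_f$. Our theorems hold under either convention.

The main theorem of [1] states that, for $\gamma=1$ and known $P_T$, the algorithm IOMD-SOCO has regret $O(\min\{V_f,\sqrt{T+TP_T}\})$. The accompanying lower bounds treat one regularity at a time. They do not identify the regret when both are constrained, or the part of it caused by switching. We answer both questions.

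### A. Contributions

- We give a deterministic algorithm whose regret is bounded by the rate $\Gamma$ in (1), for all $p,d,\gamma$ (Theorem 1). Like IOMD-SOCO, it takes a path-length budget and adapts to $V_f$.
- We prove a matching lower bound (Theorem 2). It rules out any $O(V_f)$ guarantee. It also shows a transition at $p=2$. For $\gamma=1$, constant budgets and $d\ge T$, the minimax regret is bounded if $1<p\le2$ and is $\Theta(T^{(p-2)/(3p-2)})$ if $2<p<\infty$.
- For fixed $\gamma>0$, we remove the need for the path-length budget at no loss in order (Theorem 3).

### B. Related Work

**Known loss functions.** When $f_t$ is seen before $x_t$ is chosen, R-OBD [2] handles squared switching costs for strongly convex losses. For unsquared costs, Sellke [3] and Argue et al. [4] obtained competitive algorithms from Steiner points associated with the work function. Our algorithm builds on Sellke's construction.

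**Unknown loss functions.** Without switching costs, $\sqrt{T(1+P_T)}$ is the optimal Euclidean rate in terms of $T$ and $P_T$ [5]. Campolongo and Orabona [6] combined it with an $O(1+V_f)$ bound. Zhang et al. [7] attained $O(\sqrt{T(1+P_T)})$ with $\ell_2$ switching costs and unknown $P_T$. Recent work gives path-length guarantees for unsquared costs with time-varying weights [8], [9]. To our knowledge, [1] is the closest result involving both regularities and squared switching costs.

*Table I. Regret for $\gamma=1$ and budgets $1\le V,P\le T$. The last three rows are minimax rates.*

| Source | Norm | Order of regret |
|---|---|---|
| [7] | $p=2$ | $\sqrt{TP}$ |
| [1], corrected as in Remark 1 | $p=2$ | $\min\{V+P,\ \sqrt{TP}\}$ |
| This paper | fixed $1<p\le2$ | $\min\{V+\sqrt{VP},\ V^{2/3}T^{1/3},\ d^{1/4}\sqrt{VP},\ \sqrt{TP}\}$ |
| This paper | $2<p<\infty$, $d\ge T$ | $\min\{V+(V^{2p-2}P^2T^{p-2})^{\frac1{3p-2}},\ V^{2/3}T^{1/3},\ T^{1-\frac1p}P^{\frac1p}\}$ |
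| This paper | $p=\infty$ | $\min\{\sqrt{dVP},\ V^{2/3}T^{1/3}\}$ |

### C. Preliminaries

**Assumption 1.** The set $\chi$ is compact and convex, lies in the unit $\ell_p$ ball, and contains $x_0=u_0=0$. Each $f_t$ is convex and 1-Lipschitz on $\chi$. The agent knows $T$.

For radius $R$ and Lipschitz constant $G$, replace $(V_f,P_T,\gamma)$ by $(V_f/(GR),P_T/R,\gamma R/G)$ and multiply the regret by $GR$. Unless stated otherwise, $O$, $\gtrsim$ and $\asymp$ hide only absolute constants.

Let $1/p+1/q=1$, and define

$$\kappa=d^{\max\{1/2,\,1/q\}},\qquad \beta=\begin{cases}d^{1-2/p},&p\ge2,\\ \min\{q,\,1+\log_2d\},&p<2.\end{cases}$$

Then $1\le\beta\le2\kappa$.

An *$(s,B)$-potential* is a differentiable convex function $\Phi$ that is $B$-Lipschitz on the unit ball and whose Bregman divergence satisfies $D_\Phi(x,y)\ge\|x-y\|^s$. We use two standard ones.

- **A $(2,8\beta)$-potential.** For $p\ge2$, take $\|x\|_2^2$. For $p<2$, let $q'=\min\{q,2+\log_2d\}$ have conjugate $p'$, and take $4(q'-1)\|x\|_{p'}^2$. This works because $\|x\|_{p'}\le\|x\|\le2\|x\|_{p'}$, and $\frac12\|\cdot\|_{p'}^2$ is $(p'-1)$-strongly convex in $\ell_{p'}$ [10].
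- **A $(p,p2^p)$-potential, for $2<p<\infty$.** Take $2^p\|x\|^p$. Convexity and Clarkson's inequality give $D_\Phi(x,y)\ge\Phi(x)+\Phi(y)-2\Phi(\frac{x+y}2)\ge\|x-y\|^p$.

All remaining proofs are in the appendices.

## II. Main Results

For $V\in[1,\infty]$, $P\ge1$ and $n\in\{1,\dots,T\}$, put

$$\tau_n=\min\Big\{1,\ \sqrt{\beta nP/T},\ (nP/T)^{1/p}\Big\},$$

omitting the last entry when $p<2$. Define

$$h(n)=\min\{nV,\ n\sqrt{\kappa VP},\ T\tau_n\},\qquad g(n)=\frac{\gamma T\tau_n^2}{n^2},\qquad \Gamma(T,V,P)=\min_{1\le n\le T}\big(h(n)+g(n)\big).\tag{1}$$

The agent will spread each move over $n$ rounds. The term $h(n)$ is the price of reacting this slowly, and $g(n)$ is the price of moving.

**Theorem 1.** *Under Assumption 1, for all $p\in[1,\infty]$, $\gamma\ge0$ and $P\ge1$, Algorithm 1 with the tuning and restarts below ensures*

$$\mathrm{Regret}(u_{1:T})=O\big(\Gamma(T,1+V_f,P)\big)$$

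*for every comparator with $P_T\le P$. This holds even if the comparator pays no switching cost.*

For example, let $p=2$ and $\gamma\le T^2$, and write $Z=\min\{V,d^{1/4}\sqrt{VP}\}$. Minimizing over $n$ gives

$$\Gamma\asymp\min\Big\{T,\ \ V+(\gamma V^2T)^{1/3},\ \ Z+\sqrt{\gamma PZ},\ \ \sqrt{TP}+(\gamma P^2T)^{1/3}\Big\}.\tag{2}$$

**The algorithm.** Fix a block length $n$, a number $\lambda>0$ and an $(s,B)$-potential $\Phi$. Let $c_o=(n-|o|)_+/n^2$ for $o\in\mathbb Z$, so that $\sum_oc_o=1$. The block losses are

$$F_j=\sum_oc_of_{jn+o}\quad(j\ge1),\qquad F_{-1}=F_0=0.$$

Let $b=\lambda d^{-1/q}$. Let $v\in\mathbb R^d$ have independent coordinates with density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$, so that $\|v\|_q\le\lambda$. With $\mu=\lambda/B$, the function $\psi=\mu\Phi-\langle v,\cdot\rangle$ is $2\lambda$-Lipschitz on $\chi$. Starting from $W_{-2}=0$, define

$$U_j=W_{j-1}+F_j,\qquad W_j(x)=\min_{y\in\chi}\{U_j(y)+2\lambda\|x-y\|\},\qquad Y_j=\arg\min_\chi(U_j+\psi).\tag{3}$$

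> **Algorithm 1: Averaged Work Function**
>
> Let $z_0$ be the current decision. For $j=1,2,\dots$:
> 1. Obtain $\hat Y_j$ from (3), with the unavailable losses $F_{j-1},F_j$ both replaced by $F_{j-2}$.
> 2. Set $z_j=\mathbb E_v\hat Y_j$.
> 3. For $i=1,\dots,n$, play $x_{(j-1)n+i}=z_{j-1}+\frac in(z_j-z_{j-1})$.

The algorithm is deterministic, so its guarantee holds against adaptive adversaries.

**Tuning.** Given $V$ and $P$, let $n$ attain the minimum in (1). Use the first rule that applies. In (i) and (ii), choose the available potential with the smallest $\alpha:=(BnP/T)^{1/s}$. This ensures $\min\{1,\alpha\}\le3\tau_n$.

- (i) If $h(n)=nV$, set $\lambda=V/P$.
- (ii) If $h(n)=T\tau_n$, set $\lambda=B\alpha^{1-s}$.
- (iii) Otherwise use the $(2,8\beta)$-potential and $\lambda=\max\{\sqrt{\kappa V/P},\ 2B\gamma/n^2\}$.

**Restarts.** Run $i=0,1,\dots$ is tuned for the largest $V\in[1,\infty]$ with $\Gamma(T,V,P)\le2^i\Gamma(T,1,P)$. Such a $V$ exists because $\Gamma$ is continuous, nondecreasing and eventually constant in $V$. The run ends once the variation of its own losses exceeds $V$.

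**Comparison with earlier algorithms.** Averaging perturbed minimizers of a work function, and controlling the average by integration by parts, is Sellke's method [3]. It is also related to the perturbed leader [11]. Batching [12], uniformly convex potentials [13] and predicting the next loss by a past one [14] are known tools as well.

**Novelty of the analysis.** We combine these tools so that the decisions obey three stability bounds at once (Lemma 2) while the regret retains a negative movement term. The overlapping weights $c_o$ let the agent interpolate between decisions without paying $nV$ for the lag. This matters whenever $h(n)\ll nV$.

To state the lemmas, fix a run of $T'\le T$ rounds with variation at most $V$ and comparator path-length at most $P$. Extend $f_t$ and $u_t$ constantly beyond $T'$. Put

$$J=\lceil T'/n\rceil\le2T/n,\qquad \bar u_j=\sum_oc_ou_{jn+o},\qquad \phi_j=\min_\chi(U_j+\psi),$$

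$$\Delta_j=\|Y_j-Y_{j-1}\|,\qquad \omega=\mu^{-1/(s-1)},\qquad \delta_j=|F_{j-1}-F_{j-2}|_\infty+|F_j-F_{j-2}|_\infty.$$

Unmarked sums over $j$ run from $1$ to $J$.

**Lemma 1.** *For every $v$,*

$$F_j(Y_j)+\mu\Delta_j^s\le\phi_j-\phi_{j-1}\le F_j(Y_{j-1}).\tag{4}$$

*Moreover, $\Delta_j\le\omega$, $\ \mu\sum_j\Delta_j^s\le4V$, $\ \sum_j\delta_j\le6V$, and $\phi_J-\phi_0\le\sum_jF_j(\bar u_j)+6\lambda P$.*

**Lemma 2.** *The error $e_j=\|z_j-\mathbb EY_j\|$ satisfies*

$$e_j\le\min\{\pi\kappa\delta_j/\lambda,\ \ 4\omega,\ \ (\delta_j/\mu)^{1/s}\},\tag{5}$$

$$F_j(z_j)\le\mathbb E[\phi_j-\phi_{j-1}]+\min\{3\delta_j,\ \ e_j-\mu\,\mathbb E\Delta_j^s\}.\tag{6}$$

**Lemma 3.** *Let $H=\sum_j(F_j(z_j)-F_j(\bar u_j))$ and $Q=\sum_{j=2}^J\|z_j-z_{j-1}\|^2$. The agent's total cost in the run exceeds $\sum_{t\le T'}f_t(u_t)$ by at most*

$$nH+\frac{\gamma Q}{2n}+O\big(h(n)+g(n)\big).$$

### A. Lower Bound

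**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\chi$ be the unit $\ell_p$ ball, $V,P\ge1$, and $T\ge C(1+\sqrt\gamma)$. For every algorithm, possibly randomized and knowing $V$ and $P$, there are losses satisfying Assumption 1 and a comparator such that $V_f\le V$, $P_T\le P$, and*

$$\mathbb E\,\mathrm{Regret}(u_{1:T})\ge\begin{cases}c\,\Gamma(T,V,P),&p\ge2,\\ c\,\Gamma(T,V,P)/\beta,&p<2.\end{cases}$$

For $p<2$ we have $\beta=\min\{p/(p-1),1+\log_2d\}$. Thus Theorem 1 is order-optimal for every fixed $p>1$.

**Remark 1.** Take $d=\gamma=V=1$ and $P=T$. Theorem 2 gives regret $\Omega(T^{1/3})$ although $V_f\le1$. In this instance $P_T$ does not depend on the adversary's random choices, so knowing it does not help. The $O(V_f)$ claim in [1, Theorem 1] therefore fails as stated.

The intermediate bound in that theorem contains $R\sum_t\lambda_t\|u_t-u_{t-1}\|$ with $\lambda_t\ge1$, which contributes a term of order $P_T$. For $p=2$, restoring it gives $\min\{V+P,\sqrt{TP}\}$. This is the order of (1) with $n=1$ and the middle entry of $h$ dropped. At $V=1$ and $P=T^{2/3}$ it is $T^{2/3}$, whereas $\Gamma\asymp T^{1/3}$.

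## III. Extension: Parameter-free Setting

To remove the budget $P$, we use an ensemble that charges each expert for its movement, as in [1], [7]. Optimistic weights [14] avoid the additive $\sqrt T$ of [1, Theorem 5].

> **Algorithm 2**
>
> For $k=0,\dots,\lceil\log_2(2T+1)\rceil$, run the method of Theorem 1 with budget $2^k$ and weight $2\gamma$. Call its decisions $x_t^k$, and give it prior $\pi_k\propto2^{-k}$. With $f_0=0$, define
> $$\ell_t(k)=f_t(x_t^k)+\gamma\|x_t^k-x_{t-1}^k\|^2,\qquad \hat\ell_t(k)=f_{t-1}(x_t^k)+\gamma\|x_t^k-x_{t-1}^k\|^2,$$
> $$\varepsilon_t=\min\{2,|f_t-f_{t-1}|_\infty\},\qquad \zeta_t=8\gamma+\Big(4+\sum_{i<t}\varepsilon_i^2\Big)^{1/2}.$$
> Play $x_t=\sum_kw_t(k)x_t^k$, where $w_t(k)\propto\pi_k\exp\big(-(\hat\ell_t(k)+\sum_{i<t}\ell_i(k))/\zeta_t\big)$.

**Theorem 3.** *Under Assumption 1, for every comparator, Algorithm 2 ensures*

$$\mathrm{Regret}(u_{1:T})=O\Big(\Gamma(T,V,P)+\big(\gamma+\sqrt{\min\{V,T\}}\big)\log2P\Big),$$

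*where $V=1+V_f$ and $P=1+P_T$. For $\gamma>0$, this is at most $C_\gamma\Gamma(T,V,P)$, with $C_\gamma$ depending only on $\gamma$.*

## IV. Applications

The dispatch, cloud provisioning and regression models in [1] use squared $\ell_2$ costs. On bounded domains, (2) gives their guarantee for the chosen ramping or smoothing weight. The minimizer $n$ in (1) tells the operator over how many rounds to spread an adjustment. The caching model in [1] uses $p=1$. For $\gamma=1$, our bound there is $O(V+\sqrt{VP\log2d})$, independently of $T$.

Three questions remain open: closing the logarithmic gap at $p=1$, making $C_\gamma$ absolute, and attaining these rates with inexpensive updates. We have not analyzed running time.

## Appendix A: Proofs of the Lemmas

All $U_j$ and $W_j$ are convex and Lipschitz. If $F$ is such a function and $Y$ minimizes $F+\psi$ on $\chi$, first-order optimality gives

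$$(F+\psi)(x)\ge(F+\psi)(Y)+\mu\|x-Y\|^s\qquad(x\in\chi).\tag{7}$$

In particular, the minimizer is unique.

**Proof of Lemma 1.** Since $\psi$ is $2\lambda$-Lipschitz, $W_j+\psi\ge\phi_j$. Since $W_j\le U_j$, equality holds at $Y_j$. So $Y_j$ also minimizes $W_j+\psi$.

Applying (7) to $W_{j-1}$ at $x=Y_j$ gives the left inequality of (4). Evaluating $U_j+\psi$ at $Y_{j-1}$ gives the right one. Consequently $\mu\Delta_j^s\le F_j(Y_{j-1})-F_j(Y_j)\le\Delta_j$, so $\Delta_j\le\omega$. These arguments apply to any list of convex 1-Lipschitz losses.

Subtracting $f_1(0)$ from all losses changes neither the decisions nor the regret. We use this normalization throughout the analysis, including in the definition of $\delta_j$. Then $|f_1|_\infty\le1$. The triangle inequality, applied for each offset $o$, gives $\sum_j|F_j-F_{j-1}|_\infty\le1+V\le2V$. Hence $\sum_j\delta_j\le6V$, and

$$\mu\sum_j\Delta_j^s\le\sum_j(F_j-F_{j-1})(Y_{j-1})-F_J(Y_J)\le4V.$$

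In the same way, $\bar u_{1:J}$ has path-length at most $P$. By (3), $U_J(\bar u_J)\le\sum_jF_j(\bar u_j)+2\lambda P$. Finally $\psi(\bar u_J)-\phi_0\le4\lambda\le4\lambda P$, which proves the last claim. ∎

**Proof of Lemma 2.** Fix $j$, and mark with hats the quantities computed from the modified list in step 1. The map $U\mapsto W$ in (3) is nonexpansive for $|\cdot|_\infty$. Thus for $i\in\{j-1,j\}$ we have $|\hat U_i-U_i|_\infty\le\delta_j$ and $|\hat\phi_i-\phi_i|\le\delta_j$.

As functions of $v$, both $\phi_j$ and $\hat\phi_j$ are concave and Lipschitz, with gradients $-Y_j$ and $-\hat Y_j$. Let $S$ be the gradient of the log-density of $v$. Its coordinates are independent and centered, with variance $\pi^2/b^2$. The density vanishes on the boundary of its support. For $\|w\|_q\le1$, integration by parts and Cauchy–Schwarz therefore give

$$\langle w,z_j-\mathbb EY_j\rangle=\mathbb E\big[(\hat\phi_j-\phi_j)\langle w,S\rangle\big]\le\frac{\pi\delta_j\|w\|_2}b\le\frac{\pi\kappa\delta_j}\lambda.$$

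This is the first bound in (5). The second holds because $Y_j$ and $\hat Y_j$ are each within $2\omega$ of $Y_{j-2}$. For the third, add (7) for $U_j$ at $\hat Y_j$ to (7) for $\hat U_j$ at $Y_j$. This gives $2\mu\|\hat Y_j-Y_j\|^s\le2\delta_j$.

For (6), Jensen's inequality and (4) for the modified list yield

$$F_j(z_j)\le\mathbb EF_{j-2}(\hat Y_j)+\delta_j\le\mathbb E[\hat\phi_j-\hat\phi_{j-1}]+\delta_j\le\mathbb E[\phi_j-\phi_{j-1}]+3\delta_j.$$

The other bound follows from $F_j(z_j)\le\mathbb EF_j(Y_j)+e_j$ and (4). ∎

**Proof of Lemma 3.** Since $\tau_n\ge\min\{1,\sqrt{nP/T}\}$,

$$h(n)\ge\min\{nV,nP,T\}\ge n,\qquad g(n)\ge\gamma\min\{T/n^2,P/n\}\ge\gamma/n.\tag{8}$$

The switching cost is at most $\gamma(Q+4)/(2n)\le\gamma Q/(2n)+2g(n)$.

Each decision is the convex combination $x_t=\sum_{j=0}^Jnc_{t-jn}z_j$. Therefore

$$\sum_{t\le T'}\big(f_t(x_t)-f_t(u_t)\big)\le n\sum_j\Big(F_j(z_j)-\sum_oc_of_{jn+o}(u_{jn+o})\Big)+O(n),$$

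where $O(n)$ accounts for the terms with $j=0$ or $t>T'$.

By convexity, $F_j(\bar u_j)\le\sum_{o,o'}c_oc_{o'}f_{jn+o}(u_{jn+o'})$. In each term, we may replace either $u_{jn+o'}$ by $u_{jn+o}$, or $f_{jn+o}$ by $f_{jn+o'}$. Hence $F_j(\bar u_j)-\sum_oc_of_{jn+o}(u_{jn+o})$ is bounded by each of three quantities: $2$, the path-length in the window $|t-jn|<n$, and the variation in that window. Every round lies in at most two windows. The total error is thus at most $2n\min\{J,P,V\}\le4h(n)$. ∎

## Appendix B: Proof of Theorem 1

We first show that a run within its budget has $nH+\gamma Q/(2n)=O(h(n)+g(n))$. We use

$$\|z_j-z_{j-1}\|\le\mathbb E\Delta_j+e_j+e_{j-1}\qquad(j\ge2),\tag{9}$$

together with the trivial bounds $H\le2J$ and $Q\le4J$.

*Tuning (i).* Lemma 1 and the first bound in (6) give $H\le6\lambda P+18V=24V$. By (9), Minkowski's inequality, Lemma 1 and the third bound in (5),

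$$\Big(\sum_{j=2}^J\|z_j-z_{j-1}\|^s\Big)^{1/s}=O\big((V/\mu)^{1/s}\big)=O\big((BP)^{1/s}\big).$$

Hölder's inequality gives $Q=O(J^{1-2/s}(BP)^{2/s})=O(\alpha^2T/n)$. Together with $Q\le4J$, this yields $Q=O(\tau_n^2T/n)$, as required.

*Tuning (ii).* Here $\omega=\alpha$ and $\lambda P=\alpha T/n$. The second bounds in (5) and (6) give $H\le6\lambda P+4J\alpha=O(\alpha T/n)$. By (9), $Q\le81J\alpha^2$. With the trivial bounds, $nH=O(T\tau_n)$ and $Q=O(\tau_n^2T/n)$. This case also covers $V=\infty$.

*Tuning (iii).* Here $s=2$, $\gamma/n^2\le\mu/2$ and $\mu e_j\le4$. By (9),

$$\frac{\gamma Q}{2n^2}\le\frac\mu4\Big(3\sum_j\mathbb E\Delta_j^2+6\sum_je_j^2\Big)\le\mu\sum_j\mathbb E\Delta_j^2+6\sum_je_j.$$

The negative term in (6) cancels the first sum. The first bound in (5) then gives

$$nH+\frac{\gamma Q}{2n}\le n\Big(6\lambda P+7\sum_je_j\Big)=O\Big(n\sqrt{\kappa VP}+\frac{\gamma\beta P}n\Big).$$

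Put $\rho=nP/T$. The last term is $O(g(n))$ provided that $\beta\rho\le2\tau_n^2$, which we now verify. Since $n\sqrt{\kappa VP}<\min\{nV,T\tau_n\}$, we have $\kappa P<V$ and hence $\kappa\rho\le\tau_n$.

- If $\tau_n=\sqrt{\beta\rho}$, there is nothing to prove.
- If $\tau_n=1$, then $\beta\rho\le2\kappa\rho\le2$.
- If $\tau_n=\rho^{1/p}$ with $p\ge2$, then $\kappa\rho\le\tau_n$ means $d\rho\le1$. So $\beta\rho=(d\rho)^{1-2/p}\rho^{2/p}\le\tau_n^2$.

By Lemma 3, a run within its budget has regret $O(\Gamma(T,V,P))$.

*Restarts.* Only the last loss of a run can violate its budget. Replacing that loss by its predecessor leaves the run's decisions unchanged and alters its regret by at most $4$. Since $\Gamma\ge1$, run $i$ has regret $O(2^i\Gamma(T,1,P))$.

Run $i+1$ starts only if $V_f$ exceeds the budget of run $i$. In that case $\Gamma(T,1+V_f,P)>2^i\Gamma(T,1,P)$. Summing the geometric series proves the theorem. ∎

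## Appendix C: Proof of Theorem 2

Let $r=\max\{2,p\}$. If $p<2$, replace $\beta$ by $1$ in (1), which reduces $\Gamma$ by a factor of at most $\beta$. In all cases we then have

$$\kappa=d^{1-1/r},\qquad\tau_n^2=\min\{1,\ d^{1-2/r}nP/T,\ (nP/T)^{2/r}\}.$$

Assume $\gamma\le T^2$. We first build an instance whose horizon and budgets exceed $T,V,P$ by absolute factors.

**Step 1: a cube.** Let $N\le d$ be a power of two and $a=N^{-1/r}$. There is a linear map $A:\mathbb R^d\to\mathbb R^N$ with $\|Ax\|_\infty\le\|x\|$ such that, for each $\xi\in\{\pm1\}^N$, some $u_\xi\in\chi$ satisfies $Au_\xi=a\xi$.

For $p\ge2$, project onto the first $N$ coordinates. For $p<2$, apply $N^{-1/q}M$ to these coordinates, where $M$ is a Hadamard matrix. Then $u_\xi=aN^{1/q-1}M^\top\xi$ has $\|u_\xi\|\le N^{1/p-1/2}\|u_\xi\|_2=1$.

**Step 2: the instance.** Fix positive integers $L,m,n$, a positive even integer $K$, and $\theta\in(0,1]$. For $\sigma\in\{-1,0,1\}$, let

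$$f_{i,\sigma}(x)=\theta\max\{-\sigma(Ax)_i,\ \|Ax\|_\infty-2a\}.$$

These functions are convex and 1-Lipschitz. They lie between $\theta(\|Ax\|_\infty-2a)$ and $\theta\|Ax\|_\infty$, so any two differ by at most $2a\theta$. Also $f_{i,\sigma}(x)\ge-\theta\sigma(Ax)_i$, with equality if $\|Ax\|_\infty\le a$.

There are $L$ epochs. Each begins with $KNn$ idle rounds, in which $\sigma=0$. It continues with $m$ trials for each $i\le N$. A trial draws a fresh uniform sign $\sigma$ and presents $f_{i,\sigma}$ for $n$ rounds. All rounds after the last epoch are idle.

In a given epoch, let $\xi_i$ be the majority sign of the trials for coordinate $i$, with ties broken arbitrarily. The comparator moves at constant speed to $0$ during the first half of the idle rounds, and to $u_\xi$ during the second half. It then stays there.

The comparator's path-length is at most $2L$, and its switching cost is at most $2\gamma L/(KNn)$. A sum of $m$ uniform signs has mean absolute value at least $\sqrt{m/2}$, by Khintchine's inequality. So the comparator's expected total loss is at most $-X/\sqrt2$, where

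$$X=nLNa\theta\sqrt m.$$

The agent's cost in idle rounds is nonnegative. Its first decision in a trial is independent of $\sigma$, so keeping that decision would give linear loss of mean zero. A later move of length $y$ that affects the last $l$ rounds of the trial gains at most $\theta ly-\gamma y^2/2\le\theta^2l^2/(2\gamma)$. Summing over $l<n$, the expected cost of a trial is at least $-\theta^2n^3/(6\gamma)$. For $n=1$, it is at least $0$.

Put $g'=\gamma LNa^2/n$. Since $Na\ge1$, these estimates give

$$\mathbb E\,\mathrm{Regret}\ge\frac X{\sqrt2}-\frac{X^2}{6g'}-\frac{2g'}K,\tag{10}$$

where the middle term is absent if $n=1$. Moreover, $|f_1|_\infty+V_f\le\theta+4LNma\theta$.

**Step 3: the parameters.** Let $n$ be the least integer with $h(n)\ge g(n)$. It exists because $h(T)=T\ge\gamma/T=g(T)$. Then $\Gamma\le2h(n)$. If $n\ge2$, then $\gamma>0$ and

$$g(n)\ge g(n-1)/4>h(n-1)/4\ge h(n)/8.\tag{11}$$

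Set $L=\lfloor\min\{P,T/n\}\rfloor$ and $\rho=nL/T$, so that $\rho\asymp\min\{1,nP/T\}$. Let $N$ be the largest power of two not exceeding $\min\{d,1/\rho\}$. Then

$$\rho Na^2\asymp\min\{d^{1-2/r}\rho,\ \rho^{2/r}\}\asymp\tau_n^2,$$

and therefore $g'\asymp g(n)$. Next put

$$y=\frac V{LNa},\qquad\theta_0=\min\{1,y\},\qquad m=\max\Big\{1,\Big\lfloor\min\Big\{y,\frac1{\rho N}\Big\}\Big\rfloor\Big\}.$$

These choices ensure $LNmn\le T$ and $LNma\theta_0\le V$. We claim that $h':=nLNa\theta_0\sqrt m\gtrsim h(n)$.

- If $y\le2$, then $h'\ge nV/2$.
- If $y>2$ and $y\ge1/(\rho N)$, then $h'\asymp T\sqrt{\rho Na^2}\asymp T\tau_n$.
- If $2<y<1/(\rho N)$, then $2N<1/\rho$. This forces $N>d/2$ and $L=\lfloor P\rfloor$. Hence $h'\asymp n\sqrt{VLNa}\asymp n\sqrt{\kappa VP}$.

It follows that $h'\ge c_0g'$ for an absolute constant $c_0\in(0,1]$ that does not depend on $K$. Take $K=2\lceil4/c_0\rceil$. Choose $\theta\le\theta_0$ so that $X=h'$ if $n=1$, and $X=c_0g'$ if $n\ge2$. By (10) and (11),

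$$\mathbb E\,\mathrm{Regret}\ge X\Big(\frac1{\sqrt2}-\frac16-\frac14\Big)\gtrsim h(n)\gtrsim\Gamma.$$

**Step 4: rescaling.** The instance uses at most $(K+1)T$ rounds. Divide $a$, $\theta$ and the comparator by $5$. Every term of (10) is divided by $25$, and now $P_T\le P$ and $|f_1|_\infty+V_f\le V$.

To fit the horizon, apply the construction with $T_0=\lfloor T/(K+1)\rfloor$ in place of $T$. For large enough $C$, we have $T_0\ge1$ and $\gamma\le T_0^2$. Since $\tau_n$ is nonincreasing in the horizon, $\Gamma(T,V,P)\le(T/T_0)\,\Gamma(T_0,V,P)$. Finally, some realization of the signs has regret at least the average. ∎

## Appendix D: Proof of Theorem 3

Since $\|x_{t-1}^k\|\le1$, we have

$$\|x_t-x_{t-1}\|\le\sum_kw_t(k)\|x_t^k-x_{t-1}^k\|+\|w_t-w_{t-1}\|_1,$$

where the last term is absent for $t=1$. By convexity, the agent's total cost is at most

$$\sum_t\langle\ell_t,w_t\rangle+\gamma\sum_{t\ge2}\|w_t-w_{t-1}\|_1^2.\tag{12}$$

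Let $\Lambda_t(w)=\sum_{i\le t}\langle\ell_i,w\rangle+\zeta_{t+1}\mathrm{KL}(w\|\pi)$, with minimizer $w_t'$ on the simplex. Then $w_t$ minimizes $\Lambda_{t-1}+\langle\hat\ell_t,\cdot\rangle$. Both this function and $\Lambda_{t-1}$ are $\zeta_t$-strongly convex in $\ell_1$. All entries of $\ell_t-\hat\ell_t$ are within $\varepsilon_t$ of a common constant.

Put $D_t=\|w_t-w_{t-1}'\|_1^2+\|w_t'-w_t\|_1^2$. Using $\zeta_{t+1}\ge\zeta_t$ and strong convexity twice,

$$\Lambda_t(w_t')-\Lambda_{t-1}(w_{t-1}')\ge\langle\ell_t,w_t\rangle-\varepsilon_t\|w_t'-w_t\|_1+\frac{\zeta_t}2D_t\ge\langle\ell_t,w_t\rangle-\frac{\varepsilon_t^2}{\zeta_t}+2\gamma D_t.$$

Sum over $t$. We have $\Lambda_0(w_0')=0$ and $\sum_t\varepsilon_t^2/\zeta_t\le2\zeta_{T+1}$. Also $2\sum_tD_t\ge\sum_{t\ge2}\|w_t-w_{t-1}\|_1^2$. Hence, for every $k$, the quantity (12) is at most

$$\sum_t\ell_t(k)+\zeta_{T+1}\big(2+\ln(1/\pi_k)\big).$$

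Choose $k$ with $P\le2^k<2P$. Then $\ln(1/\pi_k)=O(\log2P)$ and $\zeta_{T+1}=O(\gamma+\sqrt U)$, where $U=\min\{V,T\}$. Doubling $P$ or $\gamma$ at most doubles $\Gamma$. Theorem 1 for expert $k$ now gives the first claim.

For the second claim, first let $\gamma=1$. Since $P\le3T$, (8) gives $\Gamma\gtrsim P^{1/3}$. Also $\Gamma\ge h(1)\ge\sqrt{U\min\{U,P\}}$. Use the former bound if $U\le P^{1/3}$ and the latter otherwise. In both cases,

$$\Gamma\gtrsim\sqrt U\,P^{1/6}\gtrsim\sqrt U\log2P.$$

For general $\gamma>0$, the rate $\Gamma$ is at least $\min\{1,\gamma\}$ times its value at $\gamma=1$. ∎

## References

[1] Q. Liu, Z. Li, and Z. Fang. Online convex optimization with switching costs: Algorithms and performance.

[2] G. Goel, Y. Lin, H. Sun, and A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. *NeurIPS*, 2019.

[3] M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

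[4] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. *SODA*, 2020.

[5] L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.

[6] N. Campolongo and F. Orabona. A closer look at temporal variability in dynamic online learning. arXiv:2102.07666, 2021.

[7] L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed online learning. *NeurIPS*, 2021.

[8] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.

[9] A. Jacobsen, E. Esposito, H. Qiu, and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.

[10] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.

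[11] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[12] R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*, 2012.

[13] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

[14] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
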